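\documentclass[twoside]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\C}{{\cal C}}
\newcommand{\I}{{\cal I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{{\bf $Z$-tensors and their principal degrees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle


\begin{abstract}
For tensors of even order, Gowda, Luo, Qi and Xiu proposed the local degrees of the principal subtensors as a substitute for the signs of the principal minors. They proved that all these degrees equal one for a strong $M$-tensor. We show that the converse fails for $Z$-tensors in every even order $m\geq 4$ and every dimension $n\geq 2$. If the even order is allowed to be large, the principal subtensors of dimension at least two that are not strong $M$-tensors can be given arbitrary odd degrees, all at once. The least even order in which $n$-dimensional $Z$-tensors realize every pattern of degrees $\pm1$, or every pattern of nonzero signs of principal minors, is $\gamma n+O(\log n)$, where $\gamma=0.2938\ldots$ solves $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$. The lower bound here holds for all real tensors.
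\end{abstract}

\section{Introduction}
A real tensor $\A=[a_{i_1\cdots i_m}]$ of order $m$ and dimension $n$ induces a map $F(x)=\A x^{m-1}$ on $R^n$, with components
$$F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{i\,i_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The tensor complementarity problem TCP$(\A,q)$ asks for a vector $x$ with
$$x\geq 0,\quad F(x)+q\geq 0,\quad \langle x,F(x)+q\rangle=0,$$
and $\A$ is a {\it $Q$-tensor} if this is solvable for every $q\in R^n$. A {\it $Z$-tensor} has the form $r\I-\B$, with $\I$ the identity tensor and $\B$ entrywise nonnegative. It is a {\it strong $M$-tensor} if $r$ exceeds the spectral radius of $\B$. Many descriptions of nonsingular $M$-matrices carry over to these tensors \cite{dqw,glqx,zqz}. In particular, a $Z$-tensor is a $Q$-tensor exactly when it is a strong $M$-tensor.

For $Z$-matrices, another equivalent condition is that all principal minors be positive \cite{bp}. Gowda, Luo, Qi and Xiu \cite[Section 5]{glqx} saw no clear way to use the tensor determinant for this purpose. They replaced the sign of a principal minor by the local degree at the origin of the map of a principal subtensor. We call these integers the {\it principal degrees}. Theorems 5.1 and 5.2 of \cite{glqx} show that they all equal one for a strong $M$-tensor of even order. This leaves open whether the converse holds, and what else the $Z$-property forces on the principal degrees.

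\gap

In the first part of this article, the even order $m$ and the dimension $n\geq2$ are fixed. The degree is then an odd integer whose absolute value is at most an explicit number $\Pi=\Pi_n(m-1)$, by an inequality of Arnold \cite{arnold} that Khovanskii \cite{khov} proved sharp for general maps. We consider $Z$-tensors that are not $Q$-tensors although all their proper principal subtensors are. For a nonsingular matrix, these conditions force the degree to be $-1$. We show that for tensors every odd value from $-\Pi$ to $\Pi-2$ occurs (Theorem \ref{fixed}). When $m\geq4$, this range contains the value one, so the converse fails.

In the second part, we prescribe all $2^n-1$ principal degrees. Theorem \ref{all} lists the combinations of principal degrees and principal $Q$-subtensors that occur for $Z$-tensors of some even order. Apart from elementary restrictions, the theorem of \cite{glqx} is the only one. We then ask how large the order must be for all patterns of degrees $\pm1$ to occur. Theorem \ref{threshold} gives the answer $\gamma n+O(\log n)$, with $\gamma=0.2938\ldots$. For large $n$, just below this order almost no such pattern is realized by any real tensor. Just above it, $Z$-tensors realize all of them, and even all odd values up to $m-11$ in absolute value on the subtensors of dimension at least two. The same threshold holds for the signs of the principal minors defined by the determinant of \cite{hhlq}.

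The lower bound uses the counting method of Warren \cite{warren}. For symmetric matrices, the scarcity of realizable sign patterns of principal minors is studied in \cite{bsz}. We know of no earlier realization theorem for principal degrees. The degree of the different map $\min\{x,F(x)\}$ gives existence theorems for complementarity problems, see \cite[Theorem 3.1]{glqx} and \cite{gowda}.

\gap

Section 2 collects facts about degrees and determinants. Section 3 treats a fixed order, Section 4 proves the realization theorem, and Section 5 locates the threshold.

\section{Preliminaries}
From now on, $m$ is even and $d:=m-1$. We write $[n]=\{1,\ldots,n\}$, $\one=(1,\ldots,1)$ and $L(x)=x_1+\cdots+x_n$. Logarithms are to base two.

A {\it $d$-map} is a map $F:R^n\to R^n$ whose components are forms of degree $d$. Every $d$-map is induced by a tensor of order $m$. It is induced by a $Z$-tensor exactly when, for each $i$, all coefficients of $F_i$ other than that of $x_i^d$ are nonpositive. We then call it a {\it $Z$-map}.

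We say that $F$ is {\it nonsingular} if its only real zero is the origin. Its local degree there is denoted by $\deg F$. This integer depends only on the homotopy class of $F$ as a nowhere vanishing map on the unit sphere. It is therefore unchanged by small perturbations of the coefficients. As $F$ is an odd map, $\deg F$ is odd by Borsuk's theorem.

For a nonempty $I\subseteq[n]$, let $R^I$ be the space of vectors supported in $I$, and let $x_I$ be the projection of $x$ onto it. The principal subtensor $\A_I$ induces the map $F_I(x)=F(x)_I$ on $R^I$. We call $\A$ {\it nondegenerate} if every $F_I$ is nonsingular, and then write
$$\delta_I(\A):=\deg F_I.$$

\begin{proposition}\label{source} (\cite[Theorems 4.3 and 5.2]{glqx})
For a $Z$-tensor $\A$ of even order, the following are equivalent:
\begin{enumerate}
\item[(i)] $\A$ is a $Q$-tensor.
\item[(ii)] $\A$ is a strong $M$-tensor.
\item[(iii)] $F(x)>0$ for some $x>0$.
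\item[(iv)] $\max_i x_iF_i(x)>0$ for every nonzero $x\geq0$.
\end{enumerate}
If they hold, then $\A$ is nondegenerate and $\delta_I(\A)=1$ for all $I$.
\end{proposition}

\gap

(The printed statement of \cite[Theorem 5.2]{glqx} omits the strong $M$-tensor hypothesis, which its proof assumes.) Note that (iv) is inherited by principal subtensors. Next, put
$$\Pi_n(d):=\#\Big\{a\in\{0,\ldots,d-1\}^n:\ a_1+\cdots+a_n=\tfrac{n(d-1)}{2}\Big\}.$$
This number is nondecreasing in $n$ and in the odd number $d$, and $\Pi_2(d)=d$.

\gap

\begin{proposition}\label{arnold} (\cite{arnold})
Every nonsingular $d$-map on $R^n$ satisfies $|\deg F|\leq\Pi_n(d)$.
\end{proposition}

\gap

We compute degrees by the following standard formula.

\gap

\begin{lemma}\label{formula}
Let $F$ be a $d$-map on $R^n$, $n\geq2$, and let $F'=(F_1,\ldots,F_{n-1})$. Suppose that $F'(y,0)\neq0$ for all nonzero $y\in R^{n-1}$. Suppose also that the real solutions $y^1,\ldots,y^l$ of $F'(y,1)=0$ have nonzero Jacobian determinants, with signs $\sigma_1,\ldots,\sigma_l$, and that $F_n(y^j,1)\neq0$. Then $F$ is nonsingular and
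$$\deg F=\sum_{j=1}^l\sigma_j\,\sgn F_n(y^j,1).$$
The $j$th term is the sign of $\det DF(y^j,1)$.
\end{lemma}
\begin{proof}
Nonsingularity is clear. Let $e_n$ be the last unit vector. The equation $F(x)=e_n$ has one solution on the line through each $p=(y^j,1)$, and no others. Since $d-1$ is even, $\det DF$ has the same sign at that solution as at $p$. Replacing the last column of $DF(p)$ by $DF(p)p=dF_n(p)e_n$ does not change the determinant, whose sign is therefore $\sigma_j\sgn F_n(p)$.
\end{proof}

\gap

The determinant $\det\A$ is the resultant of $F_1,\ldots,F_n$, normalized by $\det\I=1$. It is a polynomial of degree $nd^{n-1}$ in the coefficients of $F$, and vanishes exactly when $F$ has a nonzero complex zero \cite{clo,hhlq}. The {\it principal minors} are the numbers $\det\A_I$. The next relation is classical for $n=2$ and may well be known in general.

\gap

\begin{proposition}\label{modfour}
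If $\det\A\neq0$, then $\deg F\equiv\sgn\det\A\pmod 4$.
\end{proposition}
\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Both sides are locally constant, so we may take $F$ generic. Put $J=[n-1]$. Poisson's formula \cite[Chapter 3, Theorem 3.4]{clo} says that
$$\det\A=(\det\A_J)^d\prod_y F_n(y,1),$$
where $y$ runs over the complex solutions of $F'(y,1)=0$. Let $\nu$ be the number of real solutions with $F_n(y,1)<0$. Then $\sgn\det\A=(-1)^\nu\sgn\det\A_J$. Since $F_J$ is the leading part of $F'(y,1)$, we have $\sum_j\sigma_j=\deg F_J$. Lemma \ref{formula} gives $\deg F\equiv\deg F_J+2\nu\equiv(-1)^\nu\deg F_J\pmod4$.
\end{proof}

\section{The degree of a $Z$-tensor in a fixed order}
We begin with the smallest case.

\gap

\begin{example}\rm
Let $m=4$, $n=2$ and
$$F_1(x)=x_1^3-7x_1x_2^2-6x_2^3,\qquad F_2(x)=x_2^3-5x_1^2x_2-3x_1^3.$$
The roots of $F_1(t,1)$ are $-2,-1,3$, with slopes of signs $+,-,+$. The values of $F_2(t,1)$ there are $5,-1,-125$. Thus all three principal degrees equal one, and the principal minors are $1$, $1$ and $625$. Yet $F(\one)<0$, so this $Z$-tensor is not a $Q$-tensor.
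\end{example}

\gap

For the general case we use products of linear forms, following Khovanskii \cite{khov}. Let $n\geq2$ and $\Lambda=\{0,\ldots,d-1\}^{n-1}$, and write $|a|=\sum a_i$. Fix $w>0$ in $R^{n-1}$ such that the numbers $\langle w,a\rangle$, $a\in\Lambda$, are distinct and differ from $|a|$ by less than $1/2$. For $\tau\in R^d$, define a $d$-map $G^\tau$ of $(y,z)\in R^{n-1}\times R$ by
$$G^\tau_i=\prod_{k=0}^{d-1}(y_i-kz)\quad(i<n),\qquad G^\tau_n=\prod_{j=1}^d(\langle w,y\rangle-\tau_jz).$$
If no $\tau_j$ equals any $\langle w,a\rangle$, Lemma \ref{formula} gives
\begin{equation}\label{grid}
\deg G^\tau=\sum_{a\in\Lambda}\varepsilon_a,\qquad \varepsilon_a:=(-1)^{|a|}\sgn\prod_{j=1}^d(\langle w,a\rangle-\tau_j).
\end{equation}

\begin{lemma}\label{crossing}
Put $\Pi=\Pi_n(d)$. Every odd integer in $[-\Pi,\Pi]$ is the degree of some $G^\tau$. Moreover, let $\delta\in[-\Pi,\Pi-2]$ be odd. Then there are $a\in\Lambda$ and half-integers $\tau_2,\ldots,\tau_d$ such that, for all small $\eta\neq0$ of a suitable sign, the choice $\tau_1=\langle w,a\rangle+\eta$ gives $\deg G^\tau=\delta$ and $\varepsilon_a=-1$.
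\end{lemma}
\begin{proof}
Let $h=(d-1)/2$ and $\mu=(n-1)h$. Take the $\tau_j$ to be $\mu-h+\frac12,\ldots,\mu+h+\frac12$. The product in (\ref{grid}) is positive for $|a|>\mu+h$ and negative for $|a|<\mu-h$. These two groups of terms cancel under the reflection $a_i\mapsto d-1-a_i$, which sends $|a|$ to $2\mu-|a|$. The remaining points are those that extend, by one more coordinate, to a point counted by $\Pi$. Each has $\varepsilon_a=(-1)^{\mu+h+1}$. If every $\tau_j$ is lowered by one, the cancellation persists and the remaining terms change sign. So the degrees $\Pi$ and $-\Pi$ both occur.

Now lower the $\tau_j$ continuously, one at a time. Whenever the moving number crosses some $\langle w,a\rangle$, the single term $\varepsilon_a$ changes sign. Hence some crossing has the degrees $\delta$ and $\delta+2$ on its two sides, and $\varepsilon_a=-1$ on the side of $\delta$. Relabel the moving number as $\tau_1$.
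\end{proof}

\gap

\begin{theorem}\label{fixed}
Let $m$ be even, let $n\geq2$, and let $\delta$ be an odd integer with
$$-\Pi_n(m-1)\leq\delta\leq\Pi_n(m-1)-2.$$
There is a nonnegative tensor $\B$ of order $m$ and dimension $n$ such that, for all small $r>0$, the $Z$-tensor $\A=r\I-\B$ has the following properties:
\begin{enumerate}
\item[(a)] $F$ is nonsingular and $\deg F=\delta$.
\item[(b)] Every proper principal subtensor of $\A$ is a strong $M$-tensor.
\item[(c)] $\A$ is not a $Q$-tensor.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $a$ and $\tau$ from Lemma \ref{crossing}, and make the invertible substitution
$$z=L(x),\qquad y_i=a_iL(x)+\eta x_i/w_i\quad(i<n).$$
Then $y_i-a_iz=\eta x_i/w_i$ and $\langle w,y\rangle-\tau_1z=-\eta x_n$. Every other linear factor in $G^\tau$ tends to a nonzero multiple of $L(x)$ as $\eta\to0$. Fix $\eta$ so small that each of these other factors has coefficients of one strict sign. After changing the signs of some components, $G^\tau$ becomes a map
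$$H(x)=(x_1g_1(x),\ldots,x_ng_n(x))$$
in which all coefficients of the forms $g_i$ are positive.

The point $x=e_n$ corresponds to $(y,z)=(a,1)$. The matrix $DH(e_n)$ is triangular with positive diagonal, while $\det DG^\tau(a,1)$ has sign $\varepsilon_a=-1$. So the substitution and the sign changes together reverse orientation, and $\deg H=-\delta$.

Let $\B$ be a nonnegative tensor that induces $(H_2,\ldots,H_n,H_1)$. The negative of this map has degree $(-1)^n(-1)^{n-1}(-\delta)=\delta$, which gives (a) for small $r$. With indices taken modulo $n$,
$$F_i(x)=rx_i^d-x_{i+1}g_{i+1}(x).$$
If a nonzero $x\geq0$ has a zero coordinate, there is an $i$ with $x_i>0=x_{i+1}$, and then $x_iF_i(x)>0$. Proposition \ref{source} gives (b). For small $r$ we have $F(\one)<0$, which gives (c).
\end{proof}

\gap

\begin{corollary}
For every even $m\geq4$ and every $n\geq2$, there is a $Z$-tensor that is not a $Q$-tensor, although all its principal degrees equal one and all its principal minors are positive.
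\end{corollary}
\begin{proof}
Since $\Pi_n(m-1)\geq3$, we may take $\delta=1$. Each principal minor of $r\I-\B$ is a monic polynomial in $r$. Choose a small $r$ that is not a root of any of them, and apply Propositions \ref{source} and \ref{modfour}.
\end{proof}

\gap

\noindent{\bf Remark.} By Proposition \ref{arnold}, the only value that could be added to Theorem \ref{fixed} is $\Pi_n(m-1)$. For $n=2$ it cannot be added. Indeed, let $F$ be a nonsingular $Z$-map satisfying (b) and (c). After slightly decreasing its off-diagonal coefficients, we may assume that $F_1(t,1)$ has simple roots and $F_1(0,1)<0$. The largest root $t_0$ is positive and has positive slope. Since Proposition \ref{source}(iii) fails, $F_2(t_0,1)<0$. So one of the at most $d$ terms in Lemma \ref{formula} is $-1$, and $\deg F\leq d-2$.

\section{Prescribing all principal degrees}
We need maps with negative coefficients, and a way to change one principal degree while keeping the smaller subtensors.

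\gap

\begin{lemma}\label{negative}
Let $k\geq2$, let $s\geq1$ and $\delta$ be odd, and let $|\delta|\leq\Pi_k(s)$. Then there is a nonsingular $s$-map $G$ on $R^k$ with all coefficients negative and $\deg G=\delta$.
\end{lemma}
\begin{proof}
By Lemma \ref{crossing}, there is a nonsingular $s$-map $H$ with $|\deg H|=|\delta|$. After changing the signs of some components, $H(p)<0$ for some $p$. For small $\eta>0$, the linear map $x\mapsto L(x)p+\eta x$ is invertible, and $H(L(x)p+\eta x)$ is close to $L(x)^sH(p)$. So it has negative coefficients. If its degree is $-\delta$, interchange two components.
\end{proof}

\gap

\begin{lemma}\label{glue}
Let $F$ be a $d$-map on $R^k$, $k\geq2$. Let $W$ be a nonzero form of degree $d-s$ that is a sum of squares of monomials, where $s\geq1$. Suppose that $F$ and $W$ have no common real zero except the origin. Then, for almost every nonsingular $s$-map $G$ and all sufficiently large $K$, the map $F+KWG$ is nonsingular and
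$$\deg(F+KWG)=\deg G.$$
\end{lemma}
\begin{proof}
Let $Y$ be the zero set of $W$ on the unit sphere $S$. It lies in the coordinate hyperplanes, so $\dim Y\leq k-2$. Let $D$ be the dimension of the space of $s$-maps. The triples $(x,t,G)$ with $x\in Y$, $t\in R$ and $G(x)=tF(x)$ form a semialgebraic set of dimension at most $(k-2)+1+(D-k)<D$. Hence, for almost every $G$, the vectors $F(x)$ and $G(x)$ are linearly independent on $Y$, and so on an open neighborhood $U$ of $Y$ in $S$.

If $G$ is also nonsingular, then $KW\|G\|>\|F\|$ on $S\setminus U$ for large $K$. The homotopy
$$(1-t)F+\big((1-t)KW+t\big)G,\qquad 0\leq t\leq1,$$
has no zero on $U$ by independence, and none on $S\setminus U$ by this inequality.
\end{proof}

\gap

\begin{theorem}\label{all}
Let $\Delta$ be a family of nonempty subsets of $[n]$, and let an integer $\delta_I$ be given for every nonempty $I\subseteq[n]$. The following are equivalent:
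\begin{enumerate}
\item[(a)] There is a nondegenerate $Z$-tensor $\A$ of some even order such that $\delta_I(\A)=\delta_I$ for all $I$, and $\A_I$ is a $Q$-tensor exactly when $I\in\Delta$.
\item[(b)] The family $\Delta$ is closed under taking nonempty subsets, every $\delta_I$ is odd, $\delta_I=1$ for $I\in\Delta$, and $\delta_{\{i\}}=-1$ for $\{i\}\notin\Delta$.
\end{enumerate}
When (b) holds, let $s$ be the least positive odd integer with $|\delta_I|\leq\Pi_{|I|}(s)$ for all $I$. Then every even order $m\geq s+1+2n$ is possible in (a), and no even order $m<s+1$ is.
\end{theorem}
\begin{proof}
$(a)\Rightarrow(b)$: This follows from Proposition \ref{source}, the oddness of the degree, and the fact that a one-dimensional tensor is a $Q$-tensor exactly when its entry is positive. Proposition \ref{arnold} gives $m\geq s+1$.

$(b)\Rightarrow(a)$: Let $m\geq s+1+2n$, and start with $F_i(x)=\delta_{\{i\}}x_i^d$. The requirements then hold for the singletons and for the members of $\Delta$. We treat the other sets one at a time, in order of nondecreasing size.

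When we reach $I$, the map $F_J$ is nonsingular for each proper subset $J$ of $I$. Hence $F_I$ has no nonzero zero in common with $W=\prod_{i\in I}x_i^2$. By Lemma \ref{negative}, the nonsingular $(d-2|I|)$-maps on $R^I$ with negative coefficients and degree $\delta_I$ form a nonempty open set. Choose one, $G$, to which Lemma \ref{glue} applies, and add $KW(x)G(x_I)$ to $F(x)$. The result is again a $Z$-map. For large $K$, it has $\deg F_I=\delta_I$ and $F_I(\one_I)<0$, so $\A_I$ is not a $Q$-tensor.

The added term vanishes on $R^J$ unless $J\supseteq I$. It therefore affects neither the sets treated earlier nor the members of $\Delta$.
\end{proof}

\gap

\noindent{\bf Remark.} The step for $I$ requires only $|\delta_I|\leq\Pi_{|I|}(d-2|I|)$, with $d>2|I|$. In particular, it can be carried out whenever $|\delta_I|\leq d-2|I|$.

\section{The least order in which all patterns occur}
By Theorem \ref{all}, all $2^{2^n-1}$ patterns of principal degrees $\pm1$ occur in order $2n+2$. That construction uses monomials containing every variable of $I$, which do not exist when $m\leq|I|$. Nevertheless, a much smaller order suffices. Let $\gamma=0.2938\ldots$ be the positive root of $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$.

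\gap

\begin{theorem}\label{threshold}
The following hold for all sufficiently large $n$ and all even $m$.
\begin{enumerate}
\item[(a)] If $m\leq\gamma n-6\log n$, then the nondegenerate real tensors of order $m$ and dimension $n$ have at most $2^{2^n/n}$ different families $(\delta_I(\A))_I$.
\item[(b)] Let $m\geq\gamma n+6\log n$. Let $(\delta_I)_I$ be any family of odd integers with $|\delta_I|\leq m-11$ for all $I$ and $\delta_{\{i\}}=\pm1$ for all $i$. Then some nondegenerate $Z$-tensor of order $m$ and dimension $n$ has $\delta_I(\A)=\delta_I$ for all $I$.
\end{enumerate}
\end{theorem}

\gap

The constant $\gamma$ comes from the number $N(c)=\binom{n+c-1}{c}$ of monomials of degree $c$. Put $\theta(u)=(1+u)\log(1+u)-u\log u$. The usual entropy estimate gives $2^{n\theta(c/n)}/(4n+2)\leq N(c)\leq2^{n\theta(c/n)}$ for $1\leq c\leq n$. Since $\theta(\gamma)=1$ and $\theta'\geq1$ on $(0,1]$,
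\begin{equation}\label{entropy}
N(c)\leq2^{n+c-\gamma n}\quad(c\leq\gamma n),\qquad
N(c)\geq\frac{2^{n+c-\gamma n}}{4n+2}\quad(\gamma n\leq c\leq n).
\end{equation}

\gap

\noindent{\bf The lower bound}

\noindent{\it Proof of Theorem \ref{threshold}(a).}
The $d$-maps form a space of dimension $D=nN(d)$. On it, $T=\prod_I\det\A_I$ is a nonzero polynomial of degree $E\leq2^nnd^{n-1}\leq(2n)^n$. A nondegenerate tensor can be perturbed into $\{T\neq0\}$ without changing its principal degrees, and these are constant on each connected component of that set.

By Milnor's theorem \cite{milnor}, the zero set of a polynomial of degree $k$ in $l$ real variables has at most $k(2k-1)^{l-1}$ components. The set $\{T\neq0\}$ is homeomorphic to the zero set of $tT-1$ in $R^{D+1}$, so it has at most $(2E+1)^{D+1}$ components. By (\ref{entropy}), $D\leq2^n/n^5$. Hence $(D+1)\log(2E+1)\leq2^n/n$ for large $n$. \hfill$\Box$

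\gap

\noindent{\bf Interpolation}

\noindent For part (b), we shall arrange that each principal degree with $|I|\geq5$ is determined by the values of a single form at finitely many points of $R^I$. The main task is to make all these values independent, although there are barely enough monomials.

Assume that $n$ is large and $m\geq\gamma n+6\log n$. Put
$$s=m-11,\qquad c=s-1,\qquad c_0=\lceil\gamma n+5\log n\rceil.$$
Then $s$ is odd, $c\geq c_0$ and $c_0+1\leq n$. Fix $v>0$ in $R^n$ with algebraically independent coordinates, and let
$$L_j(x)=L(x)+j\langle v,x\rangle\qquad(1\leq j\leq s).$$
A {\it label} is a pair $\alpha=(I,j)$ with $|I|\geq5$ and $1\leq j\leq s$. It determines the hyperplane $X_\alpha=\{x\in R^I:L_j(x)=0\}$ of $R^I$.

\gap

\begin{lemma}\label{hall}
For every set $\C$ of labels, the restrictions of the forms of degree $c$ to $\bigcup_{\alpha\in\C}X_\alpha$ form a space of dimension at least $|\C|$.
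\end{lemma}
\begin{proof}
Write $I^-=I\setminus\{\min I\}$. Let $\Gamma$ consist of the nonempty subsets of the sets $I^-$ with $(I,j)\in\C$. We claim that the monomials of degree $c$ with support in $\Gamma$ are linearly independent on the union.

Suppose that a nonzero combination $f$ of them vanishes there. Take its largest monomial in the lexicographic order with $x_1>\cdots>x_n$. This monomial is supported in $I^-$ for some $(I,j)\in\C$, so it is also the largest monomial of $f$ restricted to $R^I$. But that restriction is divisible by the restriction of $L_j$, whose largest monomial is $x_{\min I}$. This is a contradiction, and the claim follows.

Let $f_u$ be the number of $u$-element members of $\Gamma$. There are $\sum_uf_u\binom{c-1}{u-1}$ monomials of the above kind. The map $(I,j)\mapsto I^-$ is at most $ns$-to-one, so it suffices to prove
\begin{equation}\label{count}
\sum_{u\geq4}f_u\binom{c-1}{u-1}\geq ns\sum_{u\geq4}f_u.
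\end{equation}
By (\ref{entropy}), $\sum_{t=1}^{c_0}\binom nt\binom{c_0-1}{t-1}=N(c_0)\geq n^32^n$. So for some $t$,
$$\binom nt\binom{c_0-1}{t-1}\geq n^22^n.$$
In particular, $\binom{c_0-1}{t-1}\geq n^2$, which forces $t\geq4$. Also $\binom{c_0-1}{3}\geq n^2$ for large $n$. By unimodality, $\binom{c_0-1}{u-1}\geq n^2$ for $4\leq u\leq t$.

Since $\Gamma$ is closed under nonempty subsets, double counting gives $(u+1)f_{u+1}\leq(n-u)f_u$. Thus $f_u/\binom nu$ is nonincreasing, and
$$n^2\sum_{u\geq t}f_u\leq n^22^nf_t\Big/\binom nt\leq f_t\binom{c_0-1}{t-1}.$$
Together, these bounds give $\sum_{u\geq4}f_u\binom{c_0-1}{u-1}\geq n^2\sum_{u\geq4}f_u$. Finally, $\binom{c-1}{u-1}/(c+1)$ is nondecreasing in $c$ for $u\geq2$. Passing from $c_0$ to $c$ therefore multiplies the left side by at least $(c+1)/(c_0+1)\geq s/n$. This proves (\ref{count}).
\end{proof}

\gap

Lemma \ref{hall} is the condition in Rado's theorem on independent transversals \cite{rado}. It would give independence if we could choose a point freely in each $X_\alpha$. Our points, however, must all be determined by one polynomial map, as follows.

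For $|I|\geq5$, let $E_I$ be the plane spanned by $\one_I$ and $v_I$. Let $V_I$ be its orthogonal complement in $R^I$, and let $\pi_I:R^n\to V_I$ be the orthogonal projection. For $\alpha=(I,j)$, we have
$$X_\alpha=V_I\oplus R\,p^0_\alpha,$$
where $p^0_\alpha$ is a unit vector in $E_I$. For $i\in I$, its $i$th coordinate is a fixed nonzero multiple of $\sum_{l\in I}(1+jv_l)(v_l-v_i)\neq0$, so its support is $I$. For fixed $I$, different $j$ give different lines in $E_I$. Hence no two of the vectors $p^0_\alpha$ are proportional.

For an $s$-map $\psi$ on $R^n$, put
$$G^\psi(x)=\|x\|^{s-1}x+\psi(x).$$
This is an $s$-map, since $s$ is odd. On the unit sphere of $X_\alpha$, the map $\pi_IG^0(x)=\pi_Ix$ has just the zeros $\pm p^0_\alpha$, and its differential is invertible at both. By compactness and the implicit function theorem, there is an open ball $\Omega$ about $\psi=0$ with the following properties. For each $\psi\in\Omega$ and each label $\alpha=(I,j)$:
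\begin{enumerate}
\item[(i)] $\pi_IG^\psi$ has exactly two zeros $\pm p_\alpha(\psi)$ on the unit sphere of $X_\alpha$;
\item[(ii)] $p_\alpha(\psi)$ is continuous in $\psi$, and $\langle p_\alpha(\psi),p^0_\alpha\rangle>0$;
\item[(iii)] no two of the vectors $p_\alpha(\psi)$ are proportional.
\end{enumerate}

\begin{lemma}\label{interpolate}
For some $\psi\in\Omega$, a form of degree $s$ can take arbitrarily prescribed values at all the points $p_\alpha(\psi)$.
\end{lemma}
\begin{proof}
Call a set of labels {\it independent at $\psi$} if the evaluations at its points are linearly independent on the forms of degree $c$. Choose $\psi\in\Omega$ with the largest number of independent sets, and write $p_\alpha=p_\alpha(\psi)$. Independent sets stay independent near $\psi$. By maximality, dependent sets also stay dependent near $\psi$.

Suppose there is a dependent set, and let $\C$ be a minimal one. Then $|\C|\geq2$. Fix $\alpha=(I,j)\in\C$ and another label $\alpha'\in\C$. As $\C\setminus\{\alpha'\}$ is independent, some form of degree $c$ is nonzero at $p_\alpha$ and vanishes at the points of $\C\setminus\{\alpha,\alpha'\}$. By (iii), some linear form vanishes at $p_{\alpha'}$ but not at $p_\alpha$. Their product $g$ has degree $s$ and vanishes at every point of $\C$ except $p_\alpha$.

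For a unit vector $y\in X_\alpha$ near $p_\alpha$, define
$$\psi_y(x)=\psi(x)-\frac{g(x)}{g(y)}\,\pi_IG^\psi(y).$$
Then $\psi_y\to\psi$ as $y\to p_\alpha$. By (i) and (ii), $p_\alpha(\psi_y)=y$, while the other points of $\C$ do not move. The set $\C$ is still dependent at $\psi_y$, and $\C\setminus\{\alpha\}$ is independent. So evaluation at $y$ is a linear combination of the evaluations at the points of $\C\setminus\{\alpha\}$.

It follows that a form of degree $c$ vanishing at all points of $\C$ vanishes on an open cone in $X_\alpha$, and hence on $X_\alpha$. This holds for every $\alpha\in\C$. The space of restrictions in Lemma \ref{hall} therefore has dimension at most $|\C|-1$, a contradiction.

Thus the set of all labels is independent. To pass from degree $c$ to degree $s$, multiply by a linear form that vanishes at none of the points.
\end{proof}

\gap

\noindent{\bf The construction}

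\noindent{\it Proof of Theorem \ref{threshold}(b).}
Take $\psi$ from Lemma \ref{interpolate}, and let $P=L_1L_2\cdots L_s$. All coefficients of $P$ are positive. Consider the $s$-map
$$G(x)=G^\psi(x)+\varphi(x)\,v-KP(x)\one,$$
where the form $\varphi$ of degree $s$ is chosen first and $K$ afterwards. For large $K$, all coefficients of $G$ are negative. We show that $\varphi$ can be chosen so that $\deg G_I=\delta_I$ whenever $|I|\geq5$.

In the decomposition $R^I=V_I\oplus Rv_I\oplus R\one_I$, the map $G_I$ has the form
$$(\pi_IG^\psi,\ \beta_I+\varphi,\ \omega_I-KP),$$
where the forms $\beta_I$ and $\omega_I$ depend on neither $\varphi$ nor $K$. On the plane $E_I$, the form $P$ has $s$ simple zero lines, spanned by the vectors $p^0_{(I,j)}$. Let $b$ be a form of degree $s$ on $E_I$ that is nonzero at these vectors. Lemma \ref{formula}, in suitable coordinates, shows that the map $x\mapsto b(x)v_I-P(x)\one_I$ of $E_I$ has degree
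$$\sum_{j=1}^s\sigma_j\sgn b(p^0_{(I,j)}),$$
with signs $\sigma_j$ that do not depend on $b$. The $s$ values of $b$ can be prescribed freely, and $\delta_I$ is odd with $|\delta_I|\leq s$. So we can choose $b=b_I$ to make this degree $\delta_I$. Extend $b_I$ to $R^I$ by orthogonal projection onto $E_I$. By Lemma \ref{interpolate}, there is a single $\varphi$ such that
\begin{equation}\label{signs}
(\beta_I+\varphi)(p_\alpha(\psi))=b_I(p^0_\alpha)\quad\mbox{for every label }\alpha=(I,j).
\end{equation}

Fix $I$ with $|I|\geq5$. Dividing the last component of $G_I$ by $K$ changes neither its zeros nor its degree. As $K\to\infty$, the resulting map tends to
\begin{equation}\label{limit}
(\pi_IG^\psi,\ \beta_I+\varphi,\ -P).
\end{equation}
For $0\leq t\leq1$, the common zeros of $\pi_IG^{t\psi}$ and $P$ on the unit sphere of $R^I$ are the points $\pm p_{(I,j)}(t\psi)$. By (ii), the projection of $p_{(I,j)}(t\psi)$ onto $E_I$ is a positive multiple of $p^0_{(I,j)}$. So $b_I$ has the same nonzero sign at these two vectors.

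By (\ref{signs}), we may therefore deform the middle component of (\ref{limit}) linearly to $b_I$, and then shrink $\psi$ to zero, with no zero on the sphere at any stage. On the sphere, the final map is $(\pi_Ix,b_I,-P)$. This is the product of the identity of $V_I$ and a map of $E_I$ of degree $\delta_I$. Hence, for large $K$, every $G_I$ with $|I|\geq5$ is nonsingular and has degree $\delta_I$.

It remains to treat the small sets. Apply the construction in Theorem \ref{all} with $\Delta=\{\{i\}:\delta_{\{i\}}=1\}$, and stop after the sets of size four. The remark after that theorem permits this, because $|\delta_I|\leq m-11<d-8$. We get a $Z$-map $F^0$ of degree $d$ with $\deg F^0_I=\delta_I$ for $|I|\leq4$. Put
$$F=F^0+K'WG,\qquad W(x)=\sum_{|J|=5}\ \prod_{i\in J}x_i^2.$$
As $s+10=d$, this is a $Z$-map for every $K'>0$. If $|I|\leq4$, then $F_I=F^0_I$. If $|I|\geq5$, the zeros of $W$ in $R^I$ have at most four nonzero coordinates, so the origin is the only one at which $F^0_I$ vanishes. The linear maps $G\mapsto G_I$ are onto. Hence, after a small perturbation of $G$, Lemma \ref{glue} applies to all these $I$ at once. For large $K'$, we obtain $\deg F_I=\delta_I$ for every $I$. \hfill$\Box$

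\gap

\begin{corollary}
The least even order in which $n$-dimensional $Z$-tensors realize every pattern of principal degrees $\pm1$ is $\gamma n+O(\log n)$. The same is true for patterns of nonzero signs of principal minors. Both statements also hold with all real tensors in place of $Z$-tensors.
\end{corollary}
\begin{proof}
For degrees, this is Theorem \ref{threshold}. By Proposition \ref{modfour}, the principal degrees determine the signs of nonzero principal minors, so part (a) also bounds the number of sign patterns. For the upper bound, note that the $Z$-maps form a convex cone with nonempty interior. A tensor from part (b) with degrees $\pm1$ can thus be perturbed, as a $Z$-tensor, so that no principal minor vanishes. Proposition \ref{modfour} then gives $\sgn\det\A_I=\delta_I$.
\end{proof}

\gap

\noindent{\bf Concluding Remarks.}
Two questions remain. For $n\geq3$ and $m\geq4$, we have not determined when the value $\Pi_n(m-1)$ can be added to Theorem \ref{fixed}. Also, Theorem \ref{threshold}(b) prescribes the degrees only. We do not know whether the family of principal $Q$-subtensors can be prescribed as well, as in Theorem \ref{all}, in order $(\gamma+o(1))n$.

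\end{document}
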